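# A Short Proof that Delayed AdaGrad Adapts to Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Gradient Descent (SGD) with Delayed AdaGrad stepsizes interpolates between the deterministic and the stochastic convergence rates without knowing the noise level. This is the leading result of the dissertation of Li (2022). We give a short proof based on one deterministic observation: the sum of the squared steps is at most a multiple of the progress plus a term that depends only on the noise.

First, we prove the rates in expectation by a single argument for convex and nonconvex functions and for every exponent of the stepsize. Second, we prove the high probability bound with momentum from a one-step inequality. Third, we prove almost sure convergence for the global stepsize, and we show that the corresponding claim for the coordinate-wise stepsize is false.

## 1 Introduction

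Adaptive stepsizes are popular in machine learning because they reduce the need for tuning. Li (2022, Chapter 2), building on Li and Orabona (2019, 2020), makes this benefit precise for the update $x_{t+1}=x_t-\eta_tg_t$ with the global stepsize

$$\eta_t=\frac{\alpha}{\big(\beta+\sum_{i<t}\|g_i\|^2\big)^{1/2+\epsilon}}\tag{1}$$

or the coordinate-wise stepsize

$$\eta_{t,j}=\frac{\alpha}{\big(\beta+\sum_{i<t}g_{i,j}^2\big)^{1/2+\epsilon}},\qquad j=1,\dots,d.\tag{2}$$

Here $\alpha,\beta>0$ and $0\le\epsilon\le\frac12$. For $\epsilon=0$ and noise level $\sigma$, the rate is $\tilde O(1/T+\sigma/\sqrt T)$.

The dissertation has three independent parts, and we take this adaptivity to noise as its main theorem. It is stated there in expectation (Theorems 3 and 4) and with high probability (Theorem 6). We do not treat the chapters on stepsize schedules and on the last iterate of momentum methods.

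The difficulty in the proof is a circularity. The true gradients are controlled by $\sum_t\|\eta_tg_t\|^2$, and for $\epsilon=0$ the usual bound on this sum is a logarithm that contains the true gradients again. The original proof solves an inequality of the form $X^2\le(A+BX)(C+D\ln(A+BX))$, substitutes the solution into the logarithm, and solves a second inequality. We show that the circularity can be avoided altogether.

### 1.1 Problem Set-Up and Notation

Throughout, $f:\mathbb R^d\to\mathbb R$ has infimum $f^\star>-\infty$ and an $M$-Lipschitz gradient, so

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac M2\|y-x\|^2.\tag{3}$$

Taking $y=x-\nabla f(x)/M$ gives $\|\nabla f(x)\|^2\le2M(f(x)-f^\star)$.

We write $\nabla_t=\nabla f(x_t)$ and $g_t=g(x_t,\xi_t)=\nabla_t+e_t$. We assume $\mathbb E_te_t=0$, where $\mathbb E_t$ conditions on $\xi_1,\dots,\xi_{t-1}$. Both $x_t$ and $\eta_t$ are determined by these variables. Set

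$$p=\tfrac12+\epsilon,\quad q=\tfrac12-\epsilon,\quad\eta_1=\frac{\alpha}{\beta^{p}},\quad\Delta=f(x_1)-f^\star,\quad I(n)=\int_\beta^ns^{-2p}\,ds.$$

The function $I$ is increasing and concave. It equals $\ln(n/\beta)$ if $\epsilon=0$, and it is at most $1/(2\epsilon\beta^{2\epsilon})$ otherwise.

We view (2) as a diagonal matrix. We write $\|v\|_t^2=\langle v,\eta_tv\rangle$, and $\underline\eta_t$ for the smallest stepsize in use at time $t$. Let $k=1$ for (1) and $k=d$ for (2).

### 1.2 Contributions

- Sections 3 and 4 contain the whole proof of Theorems 3 and 4 of Li (2022), with explicit constants. It needs no logarithmic inequality, no second pass, and no separate case for $\epsilon=0$.
- Section 5 proves Theorem 6 of Li (2022) under a slightly weaker stepsize condition, and extends it to both stepsizes and all $\epsilon<\frac12$. It does not unroll the momentum, so it has no double sums.
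- Section 6 proves Theorem 1 of Li (2022), replacing an argument by contradiction on subsequences with a telescoping sum. It also proves the second assertion of Theorem 2 of Li (2022) and refutes the first.

## 2 Related Work

**Delayed stepsizes.** The closest works are Li and Orabona (2019, 2020), whose proofs are the only ones we know for these statements. We keep their descent inequality, their bound on the largest noise term, and their use of Hölder's inequality. Chezhegov et al. (2025) study delayed stepsizes combined with clipping.

**Stepsizes without delay.** Most later analyses include $g_t$ in $\eta_t$, which gives a different algorithm (Ward et al., 2019; Wang et al., 2023; Liu et al., 2023; Liu, 2026; Ou and Wang, 2026). The same logarithm appears there. Kavis et al. (2022) control it by assuming bounded gradients. Attia and Koren (2023) use an a priori polynomial bound on the gradients, which is available because undelayed steps have bounded length.

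**Tools.** The first part of Lemma 1 combines a truncation with an integral comparison for delayed sums, a form of Lemma 14 of Gaillard et al. (2014). Truncating an accumulator by a minimum also appears in Kavis et al. (2019), where the minimum retains the signal. Ours retains the noise, and we have not seen it used to remove the circularity.

The auxiliary iterate in Section 5 is standard (Ghadimi et al., 2015), and Liu and Yuan (2022) use a potential of the same form as ours. Absorbing the variance of a martingale into the descent term follows Li and Orabona (2020) and Liu et al. (2023). The moment generating function bound is a textbook one (Vershynin, 2018). The cubic potential in Section 6 is a discrete version of Tao's (1997) alternative to Barbălat's lemma; see also Farkas and Wegner (2016).

## 3 Keeping the Gradients out of the Logarithm

The idea is to let the stepsize count only the part of $\|g_t\|^2$ that the noise can explain. Counting less can only increase the stepsize, so this is enough for an upper bound. The lemma involves neither probability nor the function $f$.

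**Lemma 1.** *Let $g_t=v_t+e_t$, $t=1,\dots,T$, be arbitrary vectors, and let $\eta_t$ be given by (1) or (2). Put $B=2\max_t\|e_t\|^2$ and $N=\beta+2\sum_t\|e_t\|^2$.*

*(a) We have*

$$\sum_{t=1}^T\|\eta_tg_t\|^2\le2\eta_1\sum_{t=1}^T\|v_t\|_t^2+k\big(\eta_1^2B+\alpha^2I(N)\big).$$

*(b) If $\epsilon<\frac12$, $H\ge\sum_t\|v_t\|^2$ and $\underline\eta_TH\le\alpha\Gamma$, then*

$$H\le\max\big\{(4^p\Gamma)^{1/q},\ (2N)^p\,\Gamma\big\}.$$

*Proof.* (a) Consider (1), and define

$$a_t=\min\{\|g_t\|^2,\,2\|e_t\|^2\},\qquad A_t=\beta+a_1+\dots+a_t.$$

Then $\|g_t\|^2\le2\|v_t\|^2+a_t$ and $\eta_t\le\alpha A_{t-1}^{-p}$. Hence

$$\|\eta_tg_t\|^2\le2\eta_1\|v_t\|_t^2+\alpha^2a_tA_{t-1}^{-2p}.$$

Since $a_t\le B$, every $s\in[A_{t-1},A_t]$ satisfies $A_{t-1}\ge\max\{\beta,s-B\}$. Also $A_T\le N$. Therefore

$$\sum_{t=1}^Ta_tA_{t-1}^{-2p}\le\int_\beta^{N+B}\max\{\beta,s-B\}^{-2p}\,ds=B\beta^{-2p}+I(N).$$

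For (2), apply this to each coordinate, whose own $B$ and $N$ are no larger, and add.

(b) From $\beta+\sum_t\|g_t\|^2\le N+2H$ we get $\underline\eta_T\ge\alpha(N+2H)^{-p}$. So $H\le\Gamma\max\{4H,2N\}^p$, and the two cases give the two bounds. ∎

## 4 Adaptive Rates in Expectation

We use the same noise model as Li (2022).

**Assumption A.** $\mathbb E_t\exp(\|e_t\|^2/\sigma^2)\le e$ for all $t$. For $\sigma=0$ this means $e_t=0$.

Take $v_t=\nabla_t$ in Lemma 1. Bounding a maximum by a sum, and then using Jensen's inequality, gives

$$\mathbb E\exp\Big(\frac{B}{2\sigma^2}\Big)\le eT,\qquad\mathbb EB\le2\sigma^2\ln(eT),\qquad\mathbb EN\le\beta+2T\sigma^2.\tag{4}$$

We can now state the main theorem.

**Theorem 1.** *Run SGD with the stepsize (1) and $0\le\epsilon<\frac12$ under Assumption A. Consider either of two settings:*

1. *$h(x)=\|\nabla f(x)\|^2$, $c=M/2$ and $D=\Delta$;*
2. *$f$ is convex with a minimizer $x^\star$, $h(x)=2M(f(x)-f^\star)$, $c=M$ and $D=M\|x_1-x^\star\|^2$.*

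*If $4c\eta_1\le1$, then*

$$\mathbb E\Big[\Big(\frac1T\sum_{t=1}^Th(x_t)\Big)^q\Big]\le\frac{4^p\gamma+(2n)^{pq}\gamma^q}{T^q},$$

*where*

$$n=\beta+2T\sigma^2,\qquad\gamma=\frac{2D}\alpha+2c\alpha\Big(\frac{2\sigma^2\ln(eT)}{\beta^{2p}}+I(n)\Big).$$

**Remark.** Settings 1 and 2 contain Theorems 4 and 3 of Li (2022), respectively. The stepsize conditions read $2\alpha M\le\beta^p$ and $4\alpha M\le\beta^p$, which are the original ones with equality allowed.

To recover the original form, note that $2^{-1/q}+2^{-q}\le\frac q2+(1-\frac q2)=1$ for $0<q\le\frac12$. Thus $a+b\le\max\{2^{1/q}a,2^qb\}$ for $a,b\ge0$. With $\gamma_1=8\gamma$ in setting 1, $\gamma_2=4\gamma/M$ in setting 2, and $\bar x_T=\frac1T\sum_tx_t$, we obtain

$$\mathbb E\min_{t\le T}\|\nabla_t\|^{1-2\epsilon}\le T^{-q}\max\big\{2^{p/q}\gamma_1,\ (\beta+2T\sigma^2)^{1/4-\epsilon^2}\gamma_1^q\big\},$$

$$\mathbb E\big(f(\bar x_T)-f^\star\big)^{q}\le T^{-q}\max\big\{2^{1/q}M^p\gamma_2,\ (\beta+T\sigma^2)^{1/4-\epsilon^2}\gamma_2^q\big\}.$$

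As required, $\gamma=O\big((1+\alpha^2\ln T)/\alpha\big)$ for $\epsilon=0$ and $\gamma=O\big((1+\alpha^2(1/\epsilon+\sigma^2\ln T))/\alpha\big)$ for $\epsilon>0$. The original proofs carry an additional factor $(1-4c\eta_1)^{-1}$, which is absent here. For $\sigma=0$ we have exactly $\gamma=2D/\alpha$.

*Proof of Theorem 1.* Let $W=\sum_t\eta_th(x_t)$ and $H=\sum_th(x_t)$. The iterates are square integrable by induction, because $\eta_t\le\eta_1$ and $\nabla f$ is Lipschitz. So the expectations below are finite.

Since $\eta_t$ does not depend on $\xi_t$, inequality (3) gives

$$\mathbb E_tf(x_{t+1})\le f(x_t)-\|\nabla_t\|_t^2+\tfrac M2\,\mathbb E_t\|\eta_tg_t\|^2.\tag{5}$$

In the convex case, expanding the square gives

$$\mathbb E_t\|x_{t+1}-x^\star\|^2\le\|x_t-x^\star\|^2-2\eta_t(f(x_t)-f^\star)+\mathbb E_t\|\eta_tg_t\|^2.$$

Summing over $t$, we get $\mathbb EW\le D+c\,\mathbb E\sum_t\|\eta_tg_t\|^2$ in both settings.

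In both settings we also have $\|\nabla_t\|^2\le h(x_t)$. Lemma 1(a), (4) and the concavity of $I$ then give

$$\mathbb EW\le D+\tfrac12\mathbb EW+c\big(2\eta_1^2\sigma^2\ln(eT)+\alpha^2I(n)\big).$$

In other words, $\Gamma=W/\alpha$ satisfies $\mathbb E\Gamma\le\gamma$.

Since $\eta_TH\le W$, Lemma 1(b) gives $H^q\le4^p\Gamma+\Gamma^q(2N)^{pq}$. Finally, $p+q=1$, so the inequalities of Hölder and Jensen give

$$\mathbb E\big[\Gamma^qN^{pq}\big]\le(\mathbb E\Gamma)^q(\mathbb EN^q)^p\le\gamma^qn^{pq}.\qquad∎$$

## 5 A High Probability Bound with Momentum

We now consider the heavy-ball update

$$m_t=\mu m_{t-1}+\eta_tg_t,\qquad x_{t+1}=x_t-m_t,\qquad m_0=0,\tag{6}$$

where $0\le\mu<1$. Write $\nu=1-\mu$.

**Theorem 2.** *Run (6) with the stepsize (1) or (2) under Assumption A, with $0\le\epsilon<\frac12$ and $8M\eta_1\le\nu^2$. For $\delta\in(0,1)$, put $\ell=\ln(2eT/\delta)$, $n=\beta+2T\sigma^2\ell$, and*

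$$\Gamma=\frac{4\nu\Delta}\alpha+\frac{8\sigma^2}{\beta^p}\ln\frac2\delta+\frac{4kM\alpha}\nu\Big(\frac{2\sigma^2\ell}{\beta^{2p}}+I(n)\Big).$$

*Then, with probability at least $1-\delta$,*

$$\frac1T\sum_{t=1}^T\|\nabla_t\|^2\le\frac1T\max\big\{(4^p\Gamma)^{1/q},\ (2n)^p\,\Gamma\big\}.$$

**Remark.** Theorem 6 of Li (2022) concerns (2) with $\epsilon=0$, under the stronger condition $8M\eta_1\le\nu^2/(1+\mu)$. In that case our bound is

$$\frac1T\max\Big\{4\Gamma^2,\ \Gamma\sqrt{2\beta+4T\sigma^2\ell}\Big\},$$

which gives the original bound with $C(T)=\alpha\Gamma$. Since $\alpha\le\sqrt\beta/(8M)$, both $\Gamma$ and $\alpha\Gamma$ have the order stated there for $C(T)$:

$$O\bigg(\frac1\alpha+\frac d\nu\Big(\alpha+\sigma^2\Big(\alpha\ln\frac T\delta+\frac{\ln(1/\delta)}\nu\Big)\Big)\bigg).$$

As in the original, this notation absorbs a term of order $\frac{d\alpha}\nu\ln\frac n\beta$. That term vanishes for $\sigma=0$ and has the displayed order for each fixed $\sigma>0$.

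The proof uses one standard estimate.

**Lemma 2.** *Under Assumption A, $\mathbb E_t\exp\langle a,e_t\rangle\le\exp(\sigma^2\|a\|^2)$ for every vector $a$ determined by $\xi_1,\dots,\xi_{t-1}$.*

*Proof.* We may assume $\sigma>0$. Let $s=\sigma\|a\|$ and $Z=\|e_t\|^2/\sigma^2$. If $s\le1$, then $e^x\le x+e^{x^2}$ and Jensen's inequality bound the expectation by $\mathbb E_te^{s^2Z}\le e^{s^2}$. If $s>1$, then $\langle a,e_t\rangle\le(s^2+Z)/2$ bounds it by $e^{(s^2+1)/2}\le e^{s^2}$. ∎

*Proof of Theorem 2.* Define

$$z_t=x_t-\frac\mu\nu m_{t-1},\qquad V_t=\nu\big(f(z_t)-f^\star\big)+\frac M{2\nu}\|m_{t-1}\|^2,\qquad w_t=\nabla f(z_t)-\frac{M\mu}\nu m_{t-1}.$$

Then $V_t\ge0$, $V_1=\nu\Delta$ and $z_{t+1}=z_t-\eta_tg_t/\nu$. Using (3) and expanding $\|m_t\|^2$, we get

$$V_{t+1}-V_t\le-\langle w_t,\eta_tg_t\rangle+\frac M\nu\|\eta_tg_t\|^2-\frac M2\|m_{t-1}\|^2.$$

We have $2\langle w_t,\eta_t\nabla_t\rangle=\|\nabla_t\|_t^2+\|w_t\|_t^2-\|w_t-\nabla_t\|_t^2$. By smoothness and the stepsize condition,

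$$\|w_t-\nabla_t\|_t^2\le\eta_1(2M/\nu)^2\|m_{t-1}\|^2\le\tfrac M2\|m_{t-1}\|^2.$$

Hence

$$V_{t+1}-V_t\le-\tfrac12\|\nabla_t\|_t^2+\frac M\nu\|\eta_tg_t\|^2+Y_t,\qquad Y_t=-\langle\eta_tw_t,e_t\rangle-\tfrac12\|w_t\|_t^2.$$

Sum over $t$ and apply Lemma 1(a). Since $2M\eta_1/\nu\le\frac14$, we obtain

$$\frac14\sum_{t=1}^T\|\nabla_t\|_t^2\le\nu\Delta+\sum_{t=1}^TY_t+\frac{kM}\nu\big(\eta_1^2B+\alpha^2I(N)\big).\tag{7}$$

We claim that, with probability at least $1-\delta$,

$$\sum_{t=1}^TY_t\le2\eta_1\sigma^2\ln\frac2\delta\qquad\text{and}\qquad B\le2\sigma^2\ell.$$

For $\sigma=0$ this is clear. Otherwise let $\lambda=1/(2\eta_1\sigma^2)$. Lemma 2 and $\|\eta_tw_t\|^2\le\eta_1\|w_t\|_t^2$ give $\mathbb E_te^{\lambda Y_t}\le1$, so $\mathbb E\exp(\lambda\sum_tY_t)\le1$. Markov's inequality, applied to this bound and to the first bound in (4), shows that each of the two inequalities fails with probability at most $\delta/2$.

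On this event $N\le n$, and (7) gives $\underline\eta_T\sum_t\|\nabla_t\|^2\le\alpha\Gamma$. Lemma 1(b) completes the proof. ∎

## 6 Almost Sure Convergence

### 6.1 A Direct Proof

**Theorem 3.** *Suppose that $f$ is also $L$-Lipschitz, $\|e_t\|\le S$ for all $t$, and $0<\epsilon\le\frac12$. For any $\alpha,\beta>0$, SGD with (1) or (2) satisfies $\liminf_tt^{1/2-\epsilon}\|\nabla_t\|^2=0$ almost surely. With (1), also $\nabla_t\to0$ almost surely.*

*Proof.* Let $G=L+S$ and $u_t=\|\nabla_t\|$. Lemma 1(a), applied to the decomposition $g_t=0+g_t$, gives

$$\sum_{t\ge1}\|\eta_tg_t\|^2\le k\big(2\eta_1^2G^2+\alpha^2I(\infty)\big)<\infty.$$

Inequality (5) holds for both stepsizes. Summing it shows that $\sum_t\|\nabla_t\|_t^2$ has finite mean, so it is almost surely finite. Since $\underline\eta_t\ge\alpha(\beta+G^2)^{-p}t^{-p}$, we get $\sum_tt^{-1}\cdot t^qu_t^2<\infty$. This proves the first assertion.

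For (1), the convexity of $u^3$ on $[0,\infty)$ gives

$$u_t^3-u_{t+1}^3\le3u_t^2(u_t-u_{t+1})\le3MG\,\eta_tu_t^2.$$

Summing from $t$ onward and using $\liminf_iu_i=0$, we conclude that

$$u_t^3\le3MG\sum_{i\ge t}\eta_iu_i^2\longrightarrow0.\qquad∎$$

### 6.2 The Coordinate-Wise Stepsize

Theorem 2 of Li (2022) also asserts that $\nabla_t\to0$ for (2). Its proof needs the $j$-th partial derivative to change by $O(\eta_{t,j})$ in one step. This can fail when another coordinate has a much larger stepsize, and the assertion itself is false. The example below is not used in any of the proofs above.

**Example 1.** *Let $d=2$, $\alpha=\beta=1$ and $0<\epsilon\le\frac12$. There are a function and an oracle satisfying the assumptions of Theorem 3 for which SGD with (2) has $\limsup_t\|\nabla_t\|\ge\frac35$ with probability at least $\frac12$.*

**The function.** Write the iterates as $(x_t,y_t)$, starting from $(0,0)$. Divide $[0,\infty)$ into blocks $[10(j-1),10j)$, $j\ge1$, and let $s\in[0,10)$ denote the position within a block. We use three auxiliary functions.

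- Let $\psi(y)=\sqrt{1+y^2}$.
- Let $\phi:\mathbb R\to[0,1]$ be smooth and $10$-periodic, with $|\phi'|\le1$, $\phi=0$ for $s\in[0,5]$, and $\phi=1$ for $s\in[7,8]$.
- Put $r_j=2^{-j-1}$, and let $\theta_j\in(0,r_j]$ be chosen later. Let $r$ be continuous and equal to $r_0$ on $(-\infty,0]$. In block $j$, it equals $\theta_j$ for $s\in[1,3]$, equals $r_j$ for $s\ge4$, and is linear on the two remaining intervals.

Define

$$f(x,y)=\psi(y+\phi(x))-\psi(\phi(x))-\int_0^xr.$$

This function is Lipschitz and has a Lipschitz gradient. It is bounded below because $\int_0^\infty r\le10$.

The oracle returns $\partial_xf$ exactly. In the second coordinate it returns $\operatorname{sign}(\partial_yf-\xi_t)$, with independent $\xi_t$ uniform on $[-1,1]$. It is unbiased, has bounded noise, and makes $\eta_{t,2}=t^{-p}$. (Ou and Wang (2026) also use an oracle of fixed magnitude to make the stepsize deterministic.)

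**Good steps.** We have $|\partial_xf+r(x)|\le|\phi'(x)y|$. Call step $t$ *good* if $|\phi'(x_t)y_t|\le r(x_t)/2$. At a good step, $r(x_t)/2\le-g_{t,1}<1$.

Suppose that steps $1,\dots,t$ are good, and let $Q_t=1+\sum_{i<t}g_{i,1}^2$. Then

$$\ln Q_t\le\sum_{i<t}\frac{g_{i,1}^2}{Q_i}\le\sum_{i<t}\eta_{i,1}|g_{i,1}|=x_t.$$

Hence $\eta_{t,1}\ge e^{-x_t}$, and

$$\tfrac12e^{-x_t}r(x_t)\le x_{t+1}-x_t<1.\tag{8}$$

**Choice of $\theta_j$.** Let $E_j$ be the event that $x_t$ reaches $[10j,\infty)$ by good steps only, and that on the way each of the first $j$ blocks contains an iterate with $\partial_yf\ge\frac35$. The event $E_0$ is sure, and $E_j$ does not depend on $\theta_{j+1},\theta_{j+2},\dots$.

Fix $\theta_1,\dots,\theta_{j-1}$ and work on $E_{j-1}$. Let $\rho$ be the time of entry into block $j$, and let $\tau$ be the first time at which $s\ge4$ in that block. Between these times $\phi=\phi'=0$, so the steps are good and $\tau$ is finite by (8). Some iterate lands in $s\in[1,2)$, and the steps then have length at most $\theta_j$ until $s>3$. Thus $\tau\ge1/\theta_j$.

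For $\rho\le t\le\tau$, the sequence $y_t$ agrees with

$$\bar y_\rho=y_\rho,\qquad\bar y_{t+1}=\bar y_t-t^{-p}\operatorname{sign}(\psi'(\bar y_t)-\xi_t),$$

which does not depend on $\theta_j$. Given the history before $\rho$, this is SGD on $\psi$ with the stepsize (1), $\alpha=1$ and $\beta=\rho$. By Theorem 3, $\psi'(\bar y_t)\to0$, so $\bar y_t\to0$ almost surely.

Put $n_j=\lceil12e^{10j}/r_j\rceil$. Since $\tau\ge1/\theta_j$, we can choose $\theta_j$ so small that

$$|y_\tau|+n_j\tau^{-p}\le r_j/2$$

holds on $E_{j-1}$ outside a set of probability $2^{-j-1}$.

When this inequality holds, $|y_t|\le r_j/2$ for $\tau\le t\le\tau+n_j$. So the steps in the block stay good, and by (8) the iterate leaves the block within $n_j$ steps. On the way it visits $s\in[7,8]$, where $\partial_yf=\psi'(1+y_t)\ge\psi'(\frac34)=\frac35$.

Therefore $\mathbb P(E_{j-1}\setminus E_j)\le2^{-j-1}$, and $\mathbb P\big(\bigcap_jE_j\big)\ge\frac12$. ∎

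## 7 Conclusion

Truncating the AdaGrad accumulator at the size of the noise bounds the squared steps without placing the true gradients inside a logarithm. The adaptive rates of Delayed AdaGrad then follow from one-step inequalities, both in expectation and with high probability. The same lemma gives almost sure convergence of the gradients for the global stepsize. For the coordinate-wise stepsize, the same assumptions give convergence along a subsequence, but not in general along the whole sequence.

## References

- A. Attia and T. Koren. SGD with AdaGrad stepsizes: Full adaptivity with high probability to unknown parameters, unbounded gradients and affine variance. *ICML*, 2023. arXiv:2302.08783.
- S. Chezhegov, Y. Klyukin, A. Semenov, A. Beznosikov, A. Gasnikov, S. Horváth, M. Takáč, and E. Gorbunov. Clipping improves Adam-Norm and AdaGrad-Norm when the noise is heavy-tailed. *ICML*, 2025.
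- B. Farkas and S.-A. Wegner. Variations on Barbălat's lemma. *American Mathematical Monthly*, 2016. arXiv:1411.1611.
- P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. *COLT*, 2014.
- E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson. Global convergence of the heavy-ball method for convex optimization. *European Control Conference*, 2015.
- A. Kavis, K. Y. Levy, F. Bach, and V. Cevher. UniXGrad: A universal, adaptive algorithm with optimal guarantees for constrained optimization. *NeurIPS*, 2019.
- A. Kavis, K. Y. Levy, and V. Cevher. High probability bounds for a class of nonconvex algorithms with AdaGrad stepsize. *ICLR*, 2022. arXiv:2204.02833.
- X. Li. *Formal guarantees for heuristic optimization algorithms used in machine learning.* PhD thesis, Boston University, 2022. arXiv:2208.00502.
- X. Li and F. Orabona. On the convergence of stochastic gradient descent with adaptive stepsizes. *AISTATS*, 2019. arXiv:1805.08114.
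- X. Li and F. Orabona. A high probability analysis of adaptive SGD with momentum. arXiv:2007.14294, 2020.
- J. Liu and Y. Yuan. On almost sure convergence rates of stochastic gradient methods. *COLT*, 2022. arXiv:2202.04295.
- Z. Liu. Can adaptive gradient methods converge under heavy-tailed noise? A case study of AdaGrad. *ICML*, 2026. arXiv:2605.18694.
- Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene, and H. L. Nguyen. High probability convergence of stochastic gradient methods. *ICML*, 2023. arXiv:2302.14843.
- W. Ou and X. Wang. Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds. arXiv:2609.32729, 2026.
- G. Tao. A simple alternative to the Barbălat lemma. *IEEE Transactions on Automatic Control*, 42(5), 1997.
- R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
- B. Wang, H. Zhang, Z.-M. Ma, and W. Chen. Convergence of AdaGrad for non-convex objectives: Simple proofs and relaxed assumptions. *COLT*, 2023. arXiv:2305.18471.
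- R. Ward, X. Wu, and L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *ICML*, 2019. arXiv:1806.01811.
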